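# How Much Symmetry Can Reduce the Uniform Minimax Risk on the Sphere

Claude

*Autonomous unpublished manuscript*

Proposed running head: Minimax Risk under Symmetry

## Abstract

A Hölder function of smoothness at most one on the $d$-dimensional sphere is observed in Gaussian white noise. It is known to be invariant under a fixed closed, non-transitive group of orthogonal transformations. We find the minimax rate in the uniform norm for every such group, and the exact asymptotic constant whenever there are infinitely many orbits of least dimension. The effective dimension is the codimension of these orbits, and we determine its smallest possible value for every $d$. It is never below $(d-11)/2$, although under the $L_2$-loss symmetry can reduce the dimension to one. For groups of coordinate permutations the gain in effective sample size is at most $d(d+1)$, with equality exactly for the doubly transitive groups. Under the $L_2$-loss on Sobolev balls the gain is the order of the group.

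**Key Words:** curse of dimensionality, exact minimax constants, group invariance, singular orbits, spherical data, uniform norm.

## 1 Introduction

Denote by $S_d$, $d\ge1$, the unit sphere of $\mathbf R^{d+1}$, by $\mu$ its surface measure, and by $\delta$ its geodesic distance. We observe

$$dX(x)=f(x)\,d\mu(x)+\epsilon\,dW(x),\qquad x\in S_d,$$

where $W$ is Gaussian white noise with intensity $\mu$. Fix $0<\beta\le1$, $L>0$ and a closed subgroup $G$ of $O(d+1)$. The signal is known to belong to

$$\Lambda_G=\left\{f:\ |f(x)-f(y)|\le L\delta(x,y)^\beta,\ f(gx)=f(x)\ \text{ for all }x,y\in S_d,\ g\in G\right\}.$$

We assume throughout that $G$ is not transitive on $S_d$, since otherwise $\Lambda_G$ contains only constants. The quantities $d,\beta,L,G$ stay fixed as $\epsilon\to0$. For trivial $G$ and $\beta<1$, Klemelä (1999) found the exact asymptotic minimax risk in the uniform norm. We ask how far symmetry can improve on it.

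The answer depends only on the orbits of least dimension. Put

$$m=\min_{x\in S_d}\dim Gx,\qquad D=D(G)=d-m,\qquad \Omega=\{x\in S_d:\dim Gx=m\}.$$

Let $v(x)$ be the Riemannian volume of the orbit $Gx$, which is its cardinality if the orbit is finite. The stabilizer $G_x$ acts on the space $Y_x$ of tangent vectors at $x$ that are normal to $Gx$. Let $k(x)$ be the dimension of the subspace of $Y_x$ that it fixes. Define

$$\kappa=\sup_{x\in\Omega}\frac{k(x)}{v(x)},\qquad v_*=\inf_{x\in\Omega}v(x).$$

Lemma 8 shows that $v_*>0$ and $\kappa<\infty$, and that $\kappa=0$ exactly when $\Omega$ consists of finitely many orbits. We also need

$$c_D=\int_{\mathbf R^D}(1-|z|^\beta)_+^2\,dz=\frac{2\pi^{D/2}}{\Gamma(D/2)}\,\frac{2\beta^2}{D(\beta+D)(2\beta+D)}$$

and the minimax error probability

$$p_\epsilon(r)=\inf_{\hat f}\sup_{f\in\Lambda_G}P_f\left(\|\hat f-f\|_\infty\ge r\right).$$

Infima are over all estimators, and $\Phi$ is the standard normal distribution function.

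**Theorem 1** *(i) Suppose that $\kappa>0$. Let $\psi_\epsilon=(\epsilon^2\log\epsilon^{-2})^{\beta/(2\beta+D)}$ and*

$$C_G=L^{D/(2\beta+D)}\left(\frac{2\kappa}{(2\beta+D)c_D}\right)^{\beta/(2\beta+D)}.$$

*For every bounded, continuous, nondecreasing $w$ with $w(0)=0$,*

$$\lim_{\epsilon\to0}\ \inf_{\hat f}\sup_{f\in\Lambda_G}E_f\,w\left(\psi_\epsilon^{-1}\|\hat f-f\|_\infty\right)=w(C_G).$$

*(ii) Suppose that $\kappa=0$. Then the minimax rate is $\varphi_\epsilon=\epsilon^{2\beta/(2\beta+D)}$, without a logarithm. More precisely, with $I(t)=\frac12v_*c_DL^{-D/\beta}t^{(2\beta+D)/\beta}$,*

$$\liminf_{\epsilon\to0}p_\epsilon(t\varphi_\epsilon)\ge1-\Phi\big(\sqrt{2I(t)}\big)\quad\text{for all }t>0,$$

$$\limsup_{\epsilon\to0}p_\epsilon(t\varphi_\epsilon)\le e^{-(1+o(1))I(t)}\quad\text{as }t\to\infty.$$

The trivial group has $D=\kappa=d$, which gives Klemelä's constant $C_0$. For a second example, let $G=O(d-j)$ act on the last $d-j$ coordinates, where $0\le j\le d-2$. The signal then depends on $j+1$ variables only, yet $D=d$ and $\kappa=j$. For $j\ge1$ the rate is unchanged and $C_0$ is multiplied by $(j/d)^{\beta/(2\beta+d)}$. For $j=0$ only the logarithm disappears.

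Other groups do better, but none reduces the dimension much below $d/2$.

**Theorem 2** *Let $D_d$ be the minimum of $D(G)$ over all closed non-transitive subgroups of $O(d+1)$. Then*

$$D_d=\frac d2+1\quad(d\text{ even}),\qquad D_d=\frac{d+1}2-\gcd\left(\frac{d+1}2,\,4\right)\quad(d\text{ odd}),$$

*with the following twelve exceptions.*

| $d$ | 1 | 3 | 4 | 7 | 9 | 13 | 15 | 19 | 20 | 25 | 31 | 51 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $D_d$ | 1 | 2 | 2 | 2 | 3 | 3 | 5 | 6 | 10 | 9 | 10 | 21 |

*In particular $D_d\ge(d-11)/2$, with equality only for $d=31$. For $d\ge2$ the minimum is attained by a group with $\kappa=0$.*

Hence, for $d\ge2$, the fastest uniform rate that a non-transitive group allows is exactly $\epsilon^{2\beta/(2\beta+D_d)}$.

A finite group has $D=d$ and $\kappa>0$, so it changes only the constant. We have $C_G=C_0\,\gamma(G)^{-\beta/(2\beta+d)}$, where

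$$\gamma(G)=\frac d\kappa=\min_{x:\,k(x)\ge1}\frac{d\,|Gx|}{k(x)}. \tag{1}$$

Thus the symmetry multiplies the effective sample size $\epsilon^{-2}$ by $\gamma(G)$. A generic $x$ shows that $\gamma(G)\le|G|$, but the gain can be far smaller.

**Theorem 3** *If $G$ is a group of permutations of the $d+1$ coordinates, then $\gamma(G)\le d(d+1)$. Equality holds if and only if $G$ is doubly transitive on the coordinates.*

For instance, let $d+1$ be a prime power. The $d(d+1)$ invertible affine maps of the field with $d+1$ elements then give the same constant as all $(d+1)!$ permutations.

The $L_2$-loss behaves quite differently. There the effective dimension is the codimension $q$ of the *largest* orbits, and $q=1$ is possible for every $d$. On Sobolev balls a finite group gains the full factor $|G|$. Bietti, Venturi, and Bruna (2021) obtained this factor in upper bounds for kernel regression on the sphere. Tahmasebi and Jegelka (2023) treated Lie groups acting on compact manifolds and proved minimax optimality up to constants. Christie and Aston (2024) derived improved rates for Hölder regression in terms of the dimension of the orbits. Theorems 2 and 3 show how much of these gains survives in the uniform norm.

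Exact constants in the uniform norm go back to Korostelev (1993) and Donoho (1994). Bubenik, Carlsson, Kim, and Luo (2010) passed from the sphere to regression on compact manifolds. Bertin (2004) showed that under random design the constant is governed by the minimum of the design density. These results do not cover $S_d/G$, which in general has singularities and carries a measure whose density vanishes at some of them. Gaïffas (2005) studied the effect of a vanishing density on pointwise rates on the line.

Sections 2 and 3 prove Theorem 1. The kernel and the testing argument are Korostelev's, and the discretization follows Klemelä; the new part is the analysis near singular orbits. Theorems 2 and 3 are proved in Sections 4 and 5. Section 6 records the $L_2$ counterpart, and the Appendix contains three auxiliary lemmas.

## 2 The Upper Bound

Put $\delta_G(x,y)=\min_{g\in G}\delta(gx,y)$. This is a pseudometric, and $f\in\Lambda_G$ if and only if $|f(x)-f(y)|\le L\delta_G(x,y)^\beta$ for all $x,y$. For a bandwidth $h>0$ define

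$$K_x(y)=\left(1-(\delta_G(x,y)/h)^\beta\right)_+,\qquad V_h(x)=\frac{\|K_x\|_2^2}{c_Dh^D},\qquad r=Lh^\beta,\qquad u=\frac{c_Dr^2h^D}{2\epsilon^2}.$$

Then $r\|K_x\|_2/\epsilon=\sqrt{2uV_h(x)}$. For fixed $t>0$, substitution gives, in the two cases of Theorem 1 respectively,

$$\frac u{\log(1/h)}\to\kappa\left(\frac t{C_G}\right)^{(2\beta+D)/\beta}\ \text{ if }r=t\psi_\epsilon,\qquad\quad v_*u=I(t)\ \text{ if }r=t\varphi_\epsilon. \tag{2}$$

Fix $0<\eta<1/2$, and let $\{x_i\}$ be a maximal set with $\delta_G(x_i,x_j)\ge\eta h$ for $i\ne j$. Put

$$\hat a_i=\|K_{x_i}\|_1^{-1}\int K_{x_i}\,dX,$$

and let $\hat f(x)=\hat a_i$, where $i$ is the first index that minimizes $\delta_G(x,x_i)$.

**Lemma 4** *For every $f\in\Lambda_G$,*

$$P_f\left(\|\hat f-f\|_\infty>(1+\eta^\beta)r\right)\le\sum_ie^{-uV_h(x_i)}.$$

*Proof.* Write $K=K_{x_i}$. On the support of $K$ we have $|f-f(x_i)|\le r(1-K)$. Therefore, with a standard normal $Z_i$,

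$$|\hat a_i-f(x_i)|\le r+\frac{\|K\|_2}{\|K\|_1}\left(\epsilon|Z_i|-r\|K\|_2\right).$$

The right side exceeds $r$ with probability at most $e^{-uV_h(x_i)}$. By maximality of $\{x_i\}$, we have $|f(x)-f(x_i)|\le\eta^\beta r$ whenever $x$ is assigned to $x_i$. $\square$

The next lemma weighs the number of points $x_i$ near each family of singular orbits against their values of $V_h$.

**Lemma 5** *There are $A,h_0>0$, depending only on $G,\beta,\eta$, with the following property. If $h\le h_0$, $u\ge1$ and $\Delta:=(1-\eta)u-\kappa\log(1/h)\ge0$, then*

$$\sum_ie^{-uV_h(x_i)}\le Ae^{-v_*\Delta}+Ah.$$

*Proof.* For each $x$ take the radius $\rho=\rho(x,\eta)$ of Lemma 7. Finitely many of the sets $\{\delta_G(\cdot,x)<\rho/2\}$ cover the sphere, so it suffices to sum over the $x_i$ in one of them. Write $H=G_x$, $Y=Y_x$ and $D'=\dim Y$. Constants $c,C>0$ below do not depend on $h$ or $u$.

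Moving $x_i$ along its orbit, we may assume that $x_i=\exp z_i$ with $z_i\in Y$ and $|z_i|<\rho/2$. By Lemma 7(b), the $z_i$ are at least $\eta h$ apart. Let $Q_i$ be the largest number of points of $Hz_i$ with mutual distances at least $2h$. For $h<\rho/2$, the open balls of radius $h$ around these points are disjoint and lie in $\{|y|<\rho\}$. Lemma 7(b) and (c) give

$$\|K_{x_i}\|_2^2\ge(1-\eta)\,v(x)\,c_{D'}h^{D'}Q_i. \tag{3}$$

If $x\notin\Omega$, then $D'\le D-1$ and $V_h(x_i)\ge c/h$. There are at most $Ch^{-D'}$ terms, and their sum is $O(h)$.

Now let $x\in\Omega$, so that $D'=D$. Let $H^0$ be the identity component of $H$, and $Y_0\subset Y$ its fixed subspace. The finite group $F=H/H^0$ acts on $Y_0$. For a subgroup $E\subset F$, let $Y_E\subset Y_0$ be its fixed subspace and $k_E=\dim Y_E$. Decompose $z_i=z_i'+z_i''$ with $z_i'\in Y_0$ and $z_i''\perp Y_0$. We bound $Q_i$ in two ways.

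First, the Haar average of $gz_i$ over $g\in H^0$ is $z_i'$. Hence some point of $H^0z_i$ is at distance at least $|z_i''|$ from $z_i$. As $H^0z_i$ is connected, it contains points at each of the distances $0,2h,4h,\dots$ from $z_i$, up to $|z_i''|$. Thus $Q_i\ge|z_i''|/(2h)$.

Second, let $E_i$ be the subgroup of $F$ generated by those $g$ for which $|gz_i'-z_i'|<2h$. Representatives of different left cosets of $E_i$ send $z_i'$ to points at least $2h$ apart. Thus $Q_i\ge[F:E_i]$.

Each element of $E_i$ is a product of at most $|F|$ generators, so it moves $z_i'$ by at most $2|F|h$. Averaging over $E_i$ shows that $z_i'$ is within $2|F|h$ of $Y_{E_i}$. Since the $z_i$ are $\eta h$-separated, a comparison of volumes yields

$$\#\{i:\ E_i=E,\ j\le|z_i''|/h<j+1\}\le C(j+1)^Dh^{-k_E},\qquad j=0,1,\dots$$

Put $v_E=v(x)[F:E]$. By (3), and because $u\ge1$, the terms with $E_i=E$ sum to at most

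$$Ch^{-k_E}\sum_{j\ge0}(j+1)^D\exp\left\{-(1-\eta)u\,v(x)\max([F:E],\,j/2)\right\}\le C'h^{-k_E}e^{-(1-\eta)uv_E}.$$

Lemma 8 gives $k_E\le\kappa v_E$. The last expression is therefore at most $C'e^{-v_E\Delta}\le C'e^{-v_*\Delta}$. There are only finitely many subgroups $E$. $\square$

In case (i), take $r=t\psi_\epsilon$ with $t>C_G$. For small $\eta$, (2) shows that $\Delta\to\infty$. By Lemmas 4 and 5, the upper limit of the risk is at most $w((1+\eta^\beta)t)$. Let $\eta\to0$ and then $t\downarrow C_G$.

In case (ii), take $r=t'\varphi_\epsilon$ with $t'=t/(1+2\eta^\beta)$. For large $t$ the lemmas give

$$\limsup_{\epsilon\to0}p_\epsilon(t\varphi_\epsilon)\le Ae^{-(1-\eta)I(t')}.$$

Since $A$ does not depend on $t$ and $\eta$ is arbitrary, this proves the upper bound in (ii).

## 3 The Lower Bound

We keep the notation $K_x,V_h,r,u$.

**Lemma 6** *Let $x\in\Omega$ and $b>v(x)$. There is $c>0$ such that, for all small $h$ and all $\epsilon>0$,*

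$$p_\epsilon(r)\ge1-\Phi\big(\sqrt{2bu}\big)^J,\qquad J=\max\big(1,\lfloor ch^{-k(x)}\rfloor\big).$$

*Proof.* Choose $\eta<1/2$ with $(1+\eta)(1-\eta)^{-D}v(x)\le b$, and take $\rho$ from Lemma 7. The subspace of $Y_x$ fixed by $G_x$ has dimension $k(x)$. For suitable $c$ it contains points $z_1,\dots,z_J$ of norm less than $\rho/2$ with mutual distances at least $2(2+2^{1/\beta})h$. Put $y_i=\exp z_i$. Since $G_xz_i=\{z_i\}$, Lemma 7 gives, for $h<\rho/2$,

$$\delta_G(y_i,y_j)\ge(2+2^{1/\beta})h\quad(i\ne j),\qquad V_h(y_i)\le(1+\eta)(1-\eta)^{-D}v(x)\le b.$$

For $\theta\in\{-1,1\}^J$ let $f_\theta=r\sum_i\theta_iK_{y_i}$. Each term belongs to $\Lambda_G$, because $\delta_G^\beta$ is a pseudometric. Points in the supports of two different terms are at least $2^{1/\beta}h$ apart, and the values of $f_\theta$ there differ by at most $2r=L(2^{1/\beta}h)^\beta$. Hence $f_\theta\in\Lambda_G$.

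If $\|\hat f-f_\theta\|_\infty<r$, the signs of the $\hat f(y_i)$ recover $\theta$. The statistics $\int K_{y_i}dX$ are independent and sufficient for $\theta$. Under the uniform prior, the probability of recovering $\theta$ is maximized by taking their signs. It then equals

$$\prod_{i=1}^J\Phi\left(r\|K_{y_i}\|_2/\epsilon\right)\le\Phi\big(\sqrt{2bu}\big)^J.\qquad\square$$

In case (i), take $r=t\psi_\epsilon$ with $0<t<C_G$. By (2), $u/\log(1/h)\to\kappa'<\kappa$. Choose $x\in\Omega$ and $b>v(x)$ with $b\kappa'<k(x)$. Then

$$J\left(1-\Phi\big(\sqrt{2bu}\big)\right)=h^{-k(x)+b\kappa'+o(1)}\to\infty.$$

Thus $p_\epsilon(t\psi_\epsilon)\to1$, and the lower limit of the risk is at least $w(t)$. Let $t\uparrow C_G$.

In case (ii), take $r=t\varphi_\epsilon$, use $J\ge1$, and let $b\downarrow v_*$. This completes the proof of Theorem 1. $\square$

## 4 The Smallest Orbits

This section proves Theorem 2. Write $n=d+1$, and let $m_n$ be $d$ minus the value claimed for $D_d$. Thus $m_n=(n-3)/2$ for odd $n$ and $m_n=n/2+\gcd(n/2,4)-1$ for even $n$, except as follows.

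| $n$ | 2 | 4 | 5 | 8 | 10 | 14 | 16 | 20 | 21 | 26 | 32 | 52 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $m_n$ | 0 | 1 | 2 | 5 | 6 | 10 | 10 | 13 | 10 | 16 | 21 | 30 |

We shall use repeatedly that

$$m_n\ge\begin{cases}\lfloor n/2\rfloor-1&\text{for all }n,\\ n/2&\text{if }2\mid n,\ n\ge6,\\ n/2+1&\text{if }4\mid n,\ n\ge8,\\ n/2+3&\text{if }8\mid n,\ n\ge24.\end{cases} \tag{4}$$

Steps 1–4 show that every non-transitive $G$ has $m\le m_n$, and Step 5 gives groups with equality. Standard facts about representations are taken from Bourbaki (2005). The reduction to simple groups is a familiar one; Gorodski, Lange, Lytchak, and Mendes (2023) use such a reduction to bound the diameter of $S_d/G$. The weight counting in Step 3 is of the kind used for secant varieties by Zak (1993).

**Step 1: Reduction to irreducible groups.** We may replace $G$ by its identity component. If $\mathbf R^n$ is reducible, it has a nonzero invariant subspace of dimension at most $\lfloor n/2\rfloor$. Then $m\le\lfloor n/2\rfloor-1\le m_n$.

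Let $\mathbf R^n$ be irreducible. In the *complex case* it has an invariant complex structure, which makes it an irreducible complex representation $U$. Otherwise we are in the *real case*, where $U=\mathbf C^n$ is irreducible and $G$ is semisimple. In both cases the centre acts by scalars, and $U$ is a tensor product of nontrivial irreducible representations of the simple factors of a finite cover of $G$. There is at least one such factor, since $SO(2)$ is transitive on $S_1$.

**Step 2: Several simple factors.** In the complex case, $U=\mathbf C^p\otimes\mathbf C^{p'}$ with $p,p'\ge2$ and $n=2pp'$. The matrices of rank one and norm one form an invariant manifold of dimension

$$2p+2p'-3=n/2+1-(p-2)(p'-2).$$

By (4) this is at most $m_n$.

In the real case each factor of $U$ is orthogonal or symplectic, and the number of symplectic factors is even. Unless $U$ consists of exactly two symplectic factors, we can group the factors so that $\mathbf R^n=\mathbf R^p\otimes\mathbf R^{p'}$ with $p,p'\ge3$. Matrices of rank one give

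$$m\le p+p'-2=n/2-(p-2)(p'-2)/2.$$

This is at most $m_n$ unless $p=p'=3$. In that case the orbit of a multiple of the identity matrix has dimension at most $3=m_9$.

With two symplectic factors, $\mathbf R^n$ is the space of quaternionic $p\times p'$ matrices, $n=4pp'$, and $G\subset Sp(p)\cdot Sp(p')$. If $p,p'\ge2$, matrices of rank one give

$$m\le4p+4p'-5=n/2+3-2(p-2)(p'-2).$$

This is at most $m_n$ unless $p=p'=2$. In that case a multiple of the identity gives $m\le\dim Sp(2)=10=m_{16}$.

Three cases remain. In each there is a simple group $G_1$ with an irreducible complex representation $U_1$ of dimension $N$:

- (A) $\mathbf R^n=U_1$, $n=2N$, and $G_1\subset G\subset U(1)\cdot G_1$;
- (B) $U_1$ is symplectic, $\mathbf R^n=U_1$, $n=2N$, and $G=Sp(1)\cdot G_1$;
- (C) $U_1$ is orthogonal, $\mathbf R^n$ is its real form, $n=N$, and $G=G_1$.

Let $\xi$ be a highest weight vector, with weight $\lambda$, and let $\mathfrak g$ be the complexified Lie algebra of $G_1$. Let $a$ be the number of positive roots $\alpha$ not orthogonal to $\lambda$. The space $\mathfrak g\xi$ has dimension $a+1$, and its weights are $\lambda$ and these $\lambda-\alpha$. The orbit $G_1\xi$ is invariant under $U(1)$ and has real dimension $2a+1$. Using $\xi$ in (A) and (B), and its real or imaginary part in (C), we obtain

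$$m\le2a+1\ \text{ in (A) and (C)},\qquad m\le2a+3\ \text{ in (B)}. \tag{5}$$

**Step 3: Cases (A) and (B).** Suppose first that $U_1$ has an invariant symplectic form $\omega$. The weight $2\lambda$ is a root only for the standard representation of $Sp(N/2)$, which is transitive. So $-\lambda$ is not a weight of $\mathfrak g\xi$, and $\omega(\xi,\mathfrak g\xi)=0$. For $T,T'\in\mathfrak g$, invariance and antisymmetry give

$$2\omega(T\xi,T'\xi)=-\omega(\xi,[T,T']\xi)=0.$$

Hence $\mathfrak g\xi$ is isotropic and $2(a+1)\le N$. By (5), $m\le N+1=n/2+1$. This is at most $m_n$, because $N$ is even and at least $4$.

If $U_1$ is orthogonal, then $N\ge3$ and $U_1=\mathbf C\otimes\mathbf R^N$. The complex multiples of real vectors form an invariant set, which gives $m\le N=n/2\le m_n$.

Finally, suppose that $U_1$ is not self-dual. Then $N\ge3$, and $G_1$ has type $A_l$, $D_l$ with odd $l\ge5$, or $E_6$. By (4) it suffices, apart from two cases below, to show that $m\le N$. Let $\theta$ be the highest root and $\ell=\langle\lambda,\theta^\vee\rangle\ge1$. Every other positive root has $\langle\alpha,\theta^\vee\rangle\in\{0,1\}$.

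If $\ell\ge2$, the $a$ weights of $\mathfrak g\xi$ other than $\lambda-\theta$ are positive on $\theta^\vee$. Their reflections in $\theta$ are $a$ weights of $U_1$ that are negative on $\theta^\vee$. The weight $\lambda-\theta$ is nonnegative on $\theta^\vee$, so it differs from all of these. Thus $N\ge2a+1\ge m$.

If $\ell=1$, then up to duality $U_1$ is one of the following.

- $\bigwedge^j\mathbf C^p$ with $1\le j<p/2$. Here $a=j(p-j)$ and $N=\binom pj$. The case $j=1$ is transitive. Otherwise $2a+1\le N$, unless $j=2$ and $p\in\{5,6\}$. For $p=5$, (5) gives $m\le13=m_{20}$. For $p=6$, a vector fixed by $Sp(3)$ gives $m\le36-21=N$.
- A half-spin representation of $D_l$. Here $a=l(l-1)/2$ and $N=2^{l-1}$, so $2a+1\le N$ for $l\ge7$. For $l=5$, (5) gives $m\le21=m_{32}$.
- The $27$-dimensional representation of $E_6$. A vector fixed by $F_4$ gives $m\le79-52=N$.

**Step 4: Case (C).** Let $P$ be the number of positive roots. If $n\ge4P+4$, then (5) gives $m\le2P+1\le\lfloor n/2\rfloor-1$. Otherwise the representation is listed in Lemma 9. Those in part (a) of that lemma are transitive.

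In part (b), let $e\in\{1,2,4,8\}$ be the real dimension of the division algebra, so that $n=(p-1)(ep+2)/2$. The traceless parts of the projections of rank one form an orbit of dimension $e(p-1)$. This is at most $(n-3)/2$ when $p\ge4$. For $p=3$ we have $n=5,8,14,26$ and $m\le2,4,8,16$, respectively. In each case $m\le m_n$.

In part (c), skew matrices of rank two give $m\le2p-4$ for $SO(p)$. This is at most $(n-3)/2$ when $p\ge8$. For $p=5$ and $p=7$ it equals $m_{10}=6$ and $m_{21}=10$. For $Sp(p)$, the centralizer $U(1)\times Sp(p-1)$ gives the same $n$ and the same bound as for $SO(2p+1)$. For $G_2,F_4,E_6,E_7,E_8$, take elements whose centralizers have semisimple parts $A_1,B_3,D_5,E_6,E_7$. Their orbits have dimensions $10,30,32,54,114$, while $m_n=10,30,39,65,127$.

In part (d), the $7$-dimensional representation of $SO(3)$ has a vector fixed by $SO(2)$, so $m\le2=m_7$. For the others (5) suffices:

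| type | $G_2$ | $B_3$ | $C_4$ | $A_7$ | $B_7,\ D_8$ | $B_8$ |
|---|---|---|---|---|---|---|
| $n$ | 27 | 35 | 42 | 70 | 128 | 256 |
| $2a+1$ | 11 | 13 | 21 | 33 | 57 | 73 |
| $m_n$ | 12 | 16 | 21 | 35 | 67 | 131 |

**Step 5: Extremal groups.** Let $j=\lfloor n/2\rfloor$. The orbits of $SO(j)\times SO(n-j)$ are products of spheres or points, and $m=j-1$. For $n\ge3$ only finitely many orbits have this dimension. This settles $n=2$, $n=4$ and all odd $n$ other than $5$ and $21$.

Next take the isotropy representation of an irreducible symmetric space of rank two and dimension $n$. Its orbits in $S_{n-1}$ have codimension one, apart from two orbits of codimensions $1+\nu_1$ and $1+\nu_2$. The multiplicities $\nu_1,\nu_2\ge1$ are known (Hsiang and Lawson, 1971; Takagi and Takahashi, 1972). Hence $\kappa=0$ and $D=1+\max(\nu_1,\nu_2)$. We use the following spaces, where $\mathbf K=\mathbf R,\mathbf C,\mathbf H$ has real dimension $e$.

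| symmetric space | $n$ | $(\nu_1,\nu_2)$ | $D$ |
|---|---|---|---|
| 2-planes in $\mathbf K^{p+2}$, $p\ge3$ | $2ep$ | $(e,\ e(p-1)-1)$ | $n/2-e$ |
| $SU(3)/SO(3)$ | 5 | $(1,1)$ | 2 |
| $G_2/SO(4)$ | 8 | $(1,1)$ | 2 |
| the group $SO(5)$ | 10 | $(2,2)$ | 3 |
| the group $G_2$ | 14 | $(2,2)$ | 3 |
| 2-planes in $\mathbf H^4$ | 16 | $(4,3)$ | 5 |
| $SO(10)/U(5)$ | 20 | $(4,5)$ | 6 |
| $E_6/F_4$ | 26 | $(8,8)$ | 9 |
| $E_6/(U(1)\cdot Spin(10))$ | 32 | $(6,9)$ | 10 |

The first row, with $e=\gcd(n/2,4)$, covers every even $n$ that is not exceptional.

For $n=21$ and $n=52$, take the adjoint representations of $SO(7)$ and $F_4$. The largest centralizers of nonzero elements are found by deleting one node of the Dynkin diagram. They have dimensions $11$ and $22$, so $m=10$ and $m=30$. They occur only on edges of the Weyl chamber, so $\kappa=0$. This completes the proof of Theorem 2. $\square$

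## 5 Permutation Groups

We prove Theorem 3. Let $n=d+1$. A vector is fixed by $G_x$ exactly when it is constant on each orbit of $G_x$ in $\{1,\dots,n\}$. The number of these orbits is therefore $k(x)+1$.

For $x=(1,0,\dots,0)$ we have $|Gx|\le n$ and $k(x)\ge1$, so (1) gives $\gamma(G)\le dn$. Equality forces $|Gx|=n$ and $k(x)=1$, which says that $G$ is doubly transitive.

Conversely, let $G$ be doubly transitive. Take any $x$ with $k=k(x)\ge1$, and put $H=G_x$ and $v=[G:H]$. We must show that $v\ge nk$.

The vectors of $\mathbf C^n$ with coordinate sum zero form an irreducible representation of dimension $n-1$, in which $H$ fixes a subspace of dimension $k$. By Frobenius reciprocity it occurs $k$ times in $\mathbf C[G/H]$, which also contains the constants. Hence

$$v\ge1+k(n-1).$$

Suppose that $v<nk$. Then $j=nk-v$ satisfies $1\le j\le k-1$. Let $O$ be an orbit of $H$ in $\{1,\dots,n\}$. By transitivity, the sets $gO$, indexed by $gH\in G/H$, cover every coordinate equally often. So $n$ divides $v|O|$, and hence also $j|O|$. It follows that $|O|\ge n/j$. Summing over the $k+1$ orbits gives $j\ge k+1$, a contradiction. $\square$

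## 6 Comparison with the $L_2$-loss

The statements about the $L_2$-loss in the Introduction follow directly from known results. Let $q=d-\max_x\dim Gx$, and let $\lambda_j$ be the eigenvalues of the Laplace–Beltrami operator on invariant functions, listed with multiplicity. By Donnelly (1978) and Brüning and Heintze (1979),

$$\#\{j:\lambda_j\le T^2\}\sim A_GT^q,\qquad A_G=\frac{\operatorname{vol}(S_d/G)}{(4\pi)^{q/2}\Gamma(q/2+1)},$$

where the volume is that of the Riemannian manifold of principal orbits.

Consider the invariant functions whose coefficients satisfy $\sum_j\lambda_j^s\theta_j^2\le M$, where $s,M>0$. By Pinsker (1980), their minimax mean integrated squared error is asymptotic to $\epsilon^2\sum_j(1-\lambda_j^{s/2}T^{-s})_+$, where $T$ solves $\epsilon^2\sum_j\lambda_j^{s/2}(T^s-\lambda_j^{s/2})_+=M$. With $B=A_Gs/(s+q)$, the two sums are asymptotic to $BT^q$ and $BqT^{2s+q}/(2s+q)$. The risk is therefore asymptotic to

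$$(B\epsilon^2)^{2s/(2s+q)}\left(M(2s+q)/q\right)^{q/(2s+q)}.$$

For finite $G$ this is Theorem 2 of Klemelä (1999) with $\epsilon^2$ replaced by $\epsilon^2/|G|$.

The difference between $q$ and $D$ comes from the loss and not from the smoothness class. On $\Lambda_G$, projection on the invariant eigenfunctions with $\lambda_j\le T^2$ has integrated variance $O(\epsilon^2T^q)$. By Jackson's inequality its integrated squared bias is $O(T^{-2\beta})$. It thus attains the $L_2$ rate $\epsilon^{2\beta/(2\beta+q)}$.

## Appendix

Lemmas 7 and 8 serve in the proof of Theorem 1, and Lemma 9 in that of Theorem 2. For fixed $x\in S_d$ and $z\in Y_x$, write $\exp z=x\cos|z|+z|z|^{-1}\sin|z|$.

**Lemma 7** *Let $x\in S_d$, $H=G_x$ and $0<\eta<1/2$. For all small $\rho>0$ the following hold, where $y,z\in Y_x$ have norm less than $\rho$.*

*(a) The points at $\delta_G$-distance $t<\rho$ from $x$ are the points $g\exp z$ with $g\in G$ and $|z|=t$. Moreover, $g\exp y=\exp z$ if and only if $g\in H$ and $gy=z$.*

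*(b) $(1-\eta)\operatorname{dist}(y,Hz)\le\delta_G(\exp y,\exp z)\le\operatorname{dist}(y,Hz)$.*

*(c) For measurable invariant $\phi\ge0$, the integral of $\phi$ over $\{\delta_G(\cdot,x)<\rho\}$ lies between the two numbers $(1\pm\eta)\,v(x)\int_{|y|<\rho}\phi(\exp y)\,dy$.*

*Proof.* For small $\rho$, the normal exponential map is an equivariant diffeomorphism from the bundle of normal discs of radius $\rho$ over $Gx$ onto the $\rho$-neighbourhood of $Gx$ (Bredon, 1972, Chapter VI). This gives (a). Its Jacobian tends uniformly to one as $\rho\to0$, and an invariant function has the same integral over every disc. This gives (c).

The upper bound in (b) holds because $\exp$ commutes with $H$ and does not increase distances. For the lower bound, let $\mathfrak m$ be a complement of the Lie algebra of $H$ in that of $G$. The map $(T,z)\mapsto e^T\exp z$ on $\mathfrak m\times Y_x$ gives coordinates near $x$. The differential at $x$ of the second coordinate $\pi$ is the orthogonal projection on $Y_x$. Hence $\pi$ has Lipschitz constant at most $(1-\eta)^{-1}$ on a small cap around $x$.

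A point $x'$ of $G\exp z$ nearest to $\exp y$ is within $3\rho$ of $x$, so it lies in this cap when $\rho$ is small. By (a), applied with a fixed larger radius, $\pi(x')\in Hz$. Since $\pi(\exp y)=y$, the lower bound follows. $\square$

**Lemma 8** *We have $v_*>0$ and $\kappa<\infty$. Moreover, $\kappa=0$ if and only if $\Omega$ consists of finitely many orbits. For $x\in\Omega$, in the notation of the proof of Lemma 5,*

$$k_E\le\kappa\,v(x)\,[F:E]\qquad\text{for every subgroup }E\subset F. \tag{6}$$

*Proof.* By Lemma 7(a), for small $z\in Y_x$ the stabilizer of $\exp z$ is $H_z=\{g\in H:gz=z\}$. Orbits near $Gx$ therefore have dimension at least $\dim Gx$, and $\Omega$ is compact. If $x\in\Omega$, then $\exp z\in\Omega$ exactly when $H_z\supset H^0$, that is, when $z\in Y_0$.

There are finitely many groups $H'$ between $H^0$ and $H$. For $z$ fixed by $H'$, the map $gH'\mapsto g\exp z$ on $G/H'$ depends smoothly on $z$. At $z=0$ it covers $Gx$ with degree $[H:H']$. When $H_z=H'$ it is a diffeomorphism onto $G\exp z$. Consequently

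$$\frac{v(\exp z)}{[H:H_z]}\to v(x)\qquad\text{as }z\to0\text{ in }Y_0. \tag{7}$$

So $v$ is lower semicontinuous on $\Omega$, which gives $v_*>0$ and $\kappa\le d/v_*$.

Let $z\in Y_0$ be small and $x'=\exp z$. The groups $H_z$ and $H$ have the same Lie algebra, so the tangent spaces $T_x(Gx)$ and $T_{x'}(Gx')$ are isomorphic representations of $H_z$. From

$$\mathbf Rx\oplus T_x(Gx)\oplus Y_x=\mathbf R^{d+1}=\mathbf Rx'\oplus T_{x'}(Gx')\oplus Y_{x'}$$

we see that $k(x')$ is the dimension of the subspace of $Y_x$ fixed by $H_z$.

To prove (6) we may assume that $k_E\ge1$. Choose $z\in Y_E$ outside the finitely many proper subspaces of the form $\{y\in Y_E:gy=y\}$, $g\in F$. Then $H_z$ fixes all of $Y_E$, and $[H:H_z]\le[F:E]$. Thus $k_E\le k(\exp z)\le\kappa\,v(\exp z)$. Letting $z\to0$ along a ray and using (7) proves (6).

If $\kappa=0$, then (6) with trivial $E$ gives $Y_0=\{0\}$. The orbits in $\Omega$ are then isolated, and by compactness there are finitely many. If $k(x)>0$ for some $x\in\Omega$, then $Y_0\neq\{0\}$. Small vectors of $Y_0$ with different norms then give different orbits in $\Omega$. $\square$

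The last lemma is classical; compare the lists of low-dimensional representations in Kollross (2002).

**Lemma 9** *Consider a nontrivial irreducible orthogonal complex representation of a compact connected simple group with $P$ positive roots. If its dimension is at most $4P+3$, then up to an automorphism of the Lie algebra its real form is one of the following.*

*(a) $SO(n)$ on $\mathbf R^n$, $G_2$ on $\mathbf R^7$, $Spin(7)$ on $\mathbf R^8$, or $Spin(9)$ on $\mathbf R^{16}$.*

*(b) $SO(p)$, $SU(p)$ or $Sp(p)$ on traceless Hermitian $p\times p$ matrices over $\mathbf R$, $\mathbf C$ or $\mathbf H$, with $p\ge3$, or $F_4$ on those over the octonions, with $p=3$.*

*(c) The adjoint representation of $SO(p)$ with $p=5$ or $p\ge7$, of $Sp(p)$ with $p\ge3$, or of an exceptional group.*

*(d) One of the following, given by type, highest weight and dimension: $(A_1,6\varpi_1,7)$, $(G_2,2\varpi_1,27)$, $(B_3,2\varpi_3,35)$, $(C_4,\varpi_4,42)$, $(A_7,\varpi_4,70)$, $(B_7,\varpi_7,128)$, $(D_8,\varpi_8,128)$, $(B_8,\varpi_8,256)$.*

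*Proof.* Call a weight *basic* if it is a self-dual fundamental weight, or the sum of two distinct mutually dual fundamental weights. Every self-dual dominant weight is a sum of basic ones. By Weyl's formula, adding a basic weight strictly increases the dimension. It is therefore enough to list the basic weights within the bound, then their sums within the bound, and so on.

The result is below, with numbers denoting dimensions. The symbols $S_0^2$ and $\bigwedge_0^2$ denote the traceless symmetric and exterior squares of the vector representation. For $D_4$, images under triality are not listed separately.

| type | $4P+3$ | basic weights | sums |
|---|---|---|---|
| $A_1$ | 7 | $2^*$ | $3,\ 4^*,\ 5,\ 6^*,\ 7$ |
| $A_l$, $l\ne1,3$ | $2l(l+1)+3$ | adjoint; $20^*$ $(l=5)$; $70$ $(l=7)$ | none |
| $B_l$, $l\ge2$ | $4l^2+3$ | vector; adjoint $(l\ge3)$; spin $(l\le8)$ | $S_0^2$; $10,\ 16^*$ $(l=2)$; $35$ $(l=3)$ |
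| $C_l$, $l\ge3$ | $4l^2+3$ | $(2l)^*$; $\bigwedge_0^2$; $14^*$ $(l=3)$; $42,\ 48^*$ $(l=4)$ | adjoint |
| $D_l$, $l\ge3$ | $4l(l-1)+3$ | vector; adjoint; half-spin $(l=4,6,8)$ | $S_0^2$ |
| $G_2$ | 27 | $7,\ 14$ | $27$ |
| $F_4$ | 99 | $26,\ 52$ | none |
| $E_6,E_7,E_8$ | 147, 255, 483 | adjoint; $56^*$ $(E_7)$ | none |

The starred representations are symplectic. So are the spin representations of $B_2,B_5,B_6$ and the half-spin representations of $D_6$. The rest are those in (a)–(d). $\square$
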